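# The Reconstruction Horizon of a Bounded Hopfield Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern that can no longer be retrieved has not necessarily been erased. In Parisi's Hopfield network with bounded synapses, replica theory and simulations find that $N$ neurons retrieve at best the last $0.04N$ patterns or so. We determine how far back the patterns can be reconstructed from the couplings. For independent unbiased binary patterns, exactly known couplings and any fixed synaptic bound $A$, we prove that as $N\to\infty$ there is a sharp threshold at the age $(8A^2/\pi^2)N\log\log N$. Below it, a polynomial time algorithm recovers with high probability every pattern, up to its sign, without errors and in the order of presentation. Above it, every estimator has vanishing overlap. With a suitably growing bound the algorithm recovers $N\log N/(\log\log N)^{10}$ patterns, within a power of $\log\log N$ of the counting bound. By contrast, if at fixed $A$ the nonlinear part of the couplings is replaced by Gaussian noise, as in the thermodynamic theory, nothing can be reconstructed at ages much larger than $N$. The proof runs the learning rule backwards and reads the synapses that have touched the bound.

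## 1 Introduction

The Hopfield network [1] loses all its memories once their number exceeds about $0.138N$ [2]. Palimpsest rules [3, 4] avoid this collapse by letting new patterns overwrite old ones. Parisi's rule [3] is the simplest of them: Hebbian increments are accumulated one at a time, and each coupling is confined to an interval $[-A,A]$.

The resulting Hopfield-Parisi model was treated with replicas by van Hemmen, Keller and Kühn [5] and studied numerically in [3, 6, 7]. Lepre [8] recently described it as a Hopfield model with age-dependent weights plus a Sherrington-Kirkpatrick noise, and solved its replica symmetric equations at finite temperature. In this picture a memory is lost when its signal sinks into the noise. The largest retrievable age is $0.0405N$, reached at $A\simeq0.35$, and nothing is retrievable for $A>0.755$. More generally, the memory of bounded synapses is usually measured by a signal-to-noise ratio [9], or by the information that reaches a readout neuron [10].

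These criteria refer to particular ways of reading the synapses. They leave open when the clipping actually destroys a pattern. This is the problem of *reconstruction* from the connectivity, studied by Goldt, Krzakala, Zdeborová and Brunel [11] for a bounded number of patterns. For an extensive number of patterns in a noisy Hebbian matrix, Camilli and Mézard [12] proposed to find and subtract one pattern at a time. Their analysis uses replicas, and their search for a pattern takes exponential time. The recent scheme of [13] reaches extensive loads by using higher order tensors. We know of no earlier result on reconstruction for Parisi's rule.

Our first result locates the age at which a pattern is lost to every estimator. For fixed $A$, random unbiased patterns and exactly known couplings, this age is
$$\frac{8A^2}{\pi^2}\,N\big(\log\log N+O(\log\log\log N)\big).$$
It is superextensive for every $A$, including those at which the network is predicted to retrieve nothing.

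Our second result is that this age is reached by a polynomial time algorithm, which with high probability makes no error on any neuron of any pattern. If the bound grows suitably with $N$, the algorithm recovers $N\log N/(\log\log N)^{10}$ patterns. No learning rule with the same number of synaptic levels can store more than $O(N\log N)$.

Our third result is that in the effective model of [8], at fixed $A$, no pattern of age $\gg N$ can be reconstructed. The part of the couplings that the thermodynamic theory treats as noise is therefore needed to read almost all the patterns that can be read.

Several ingredients are borrowed. Removing one pattern at a time is the decimation idea of [12]. The backward description of a synapse is Siegmund's duality between reflecting and absorbing walks [14], and the stationary state is built by coupling from the past [15]. Walsh expansions of the couplings appear in [5, 8]. Amplifying a signal along paths, and then turning approximate into exact recovery, are familiar from community detection [16, 17]. Our last step resembles the decoding of expander codes [18].

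Section 2 defines the model and states the theorem. Section 3 identifies what the couplings reveal once the recent patterns are known. Section 4 proves the theorem, and Section 5 lists some open questions. The proofs of the lemmas are in the Appendix.

## 2 The model

The patterns $\xi^\mu\in\{-1,1\}^N$ have independent uniform entries. They are labeled by their age $\mu=1,2,\dots$, the most recent being $\xi^1$. When a pattern $\xi$ is presented, each coupling with $i\ne j$ is updated by
$$J_{ij}\mapsto\max\{-A,\min\{J_{ij}+\xi_i\xi_j/\sqrt N,\,A\}\}.$$
As in [8], we round $A$ so that $L=A\sqrt N$ is an integer. A synapse then has $M=2L+1$ levels. We assume throughout that
$$N/\log N\le M^2\le N\log N,\tag{2.1}$$
which covers every fixed $A>0$. We take $N$ large. The letters $c,C$ denote positive absolute constants, and all error terms are uniform in the stated ranges of the parameters.

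Let $\Omega=\{-1,1\}^{\mathbb N}$, with the uniform measure and the componentwise product $\circ$. The *history* of neuron $i$ is $\xi_i=(\xi_i^1,\xi_i^2,\dots)\in\Omega$, and that of the synapse $(i,j)$ is $s=\xi_i\circ\xi_j$. We describe a synapse by its depth $L+1-\sqrt NJ_{ij}\in\{1,\dots,M\}$. If $Z_\mu(s)$ is the depth before the last $\mu$ patterns were presented, then
$$Z_{\mu-1}=\max\{1,\min\{Z_\mu-s_\mu,\,M\}\}.\tag{2.2}$$
We work in the stationary regime. A run of $M$ equal signs erases the initial condition, so (2.2) defines $Z_\mu$ almost surely as a function of $s_{\mu+1},s_{\mu+2},\dots$. Observing $J$ means observing $Z_0(\xi_i\circ\xi_j)$ for all $i\ne j$. Each pattern can therefore be identified only up to a global sign.

Set
$$\ell=\log\log N,\qquad \tau=\frac{2M^2}{\pi^2},\qquad \mu_\star=\tau\log\frac{N\log N}{M^2}.$$

**Theorem 1.** *Assume (2.1).*

*(i) There is a randomized polynomial time algorithm that, given $J$, outputs vectors $\hat\xi^\mu$ such that, with probability at least $1-1/N$,*
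$$\hat\xi^\mu=\pm\xi^\mu\qquad\text{for all }\mu\le\mu_\star-9\tau\log\ell .$$

*(ii) If $\mu\ge\mu_\star+3\tau\log\ell$, then every estimator $\hat\xi\in\{-1,1\}^N$ based on $J$ and $\xi^1,\dots,\xi^{\mu-1}$ satisfies*
$$\mathbb E\big(\hat\xi\cdot\xi^\mu/N\big)^2\le C/\ell .$$

For fixed $A$, both ages equal $(8A^2/\pi^2)N(\ell+O_A(\log\ell))$.

**Remark 1.** If $M^2\sim N\log N/\ell^{10}$, part (i) gives at least $N\log N/\ell^{10}$ patterns. On the other hand, for any rule with $M$ levels per synapse, recovering $P$ patterns with probability $1/2$ requires $2^{P(N-1)}\le2M^{\binom N2}$. Hence $P=O(N\log N)$.

For fixed $A$, the effective model of [8] has couplings
$$J^{\rm eff}_{ij}=\frac1{\sqrt N}\sum_\mu\Lambda(\mu/N)\,\xi_i^\mu\xi_j^\mu+\sigma_\eta z_{ij},\qquad
\Lambda(x)=\frac8{\pi^2}\sum_{j\text{ odd}}\frac{e^{-j^2\pi^2x/8A^2}}{j^2}.$$
Here the $z_{ij}$, $i<j$, are independent standard Gaussians and $\sigma_\eta^2\simeq0.052A^2$.

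**Proposition 2.** *Every estimator $\hat\xi\in\{-1,1\}^N$ based on $J^{\rm eff}$ and on the patterns other than $\xi^\mu$ satisfies*
$$\mathbb E(\hat\xi\cdot\xi^\mu/N)^2\le\Lambda(\mu/N)^2/\sigma_\eta^2+2/N.$$
*For fixed $A$, this tends to zero when $N\to\infty$ and $\mu/N\to\infty$.*

**Remark 2.** The algorithm of Theorem 1 is not the neural dynamics, and it needs the exact couplings. Our results thus do not conflict with the use of $J^{\rm eff}$ for the thermodynamics. They are also purely asymptotic, and the constants make no claim about sizes accessible to simulation.

## 3 From the learning rule to the observable kernels

Fix an age $\mu$. We call a function of $s$ *observable* if it can be computed from $Z_0$ and $s_1,\dots,s_\mu$.

For finite $\rho\subset\mathbb N$ let $\chi_\rho(s)=\prod_{\nu\in\rho}s_\nu$ and $\hat g(\rho)=\mathbb E[g\chi_\rho]$. The convolution $(g*h)(x)=\mathbb E_y[g(x\circ y)h(y)]$ has eigenfunctions $\chi_\rho$, with eigenvalues $\hat g(\rho)$. We write $\chi_t=\chi_{\{\mu+t\}}$ for the $t$-th unknown pattern. We denote by $\mathsf P_r$ the orthogonal projection on the span of $\chi_1,\dots,\chi_r$. The symbol $\|\cdot\|$ stands for the $L^2(\Omega)$ norm of a function or the operator norm of a linear map, and $|\cdot|$ for the Euclidean norm.

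### 3.1 Two identities

The known signs, in their order of presentation, form the walk $X_j=s_\mu+\dots+s_{\mu-j+1}$, $0\le j\le\mu$. Let $X^+=\max_jX_j$ and $X^-=-\min_jX_j$. If $X^++X^-\le M-1$, then
$$Y:=Z_0+X_\mu=\max\{X^++1,\min\{Z_\mu,\,M-X^-\}\}.\tag{3.1}$$
Indeed, in the variable $Z_{\mu-j}+X_j$ the $j$-th update is the projection on $[1+X_j,M+X_j]$. Successive projections on intervals with a common point compose to the projection on their intersection. If $X^++X^-\ge M-1$, this intersection is a single point at some step, and $Z_0$ does not depend on $Z_\mu$.

The unknown signs form the walk $S_t=s_{\mu+1}+\dots+s_{\mu+t}$. For $0<k<M$ let $b_k=\mathbf 1\{Z_\mu\le k\}$, and let $\zeta_k$ be the first time at which $k+S_t\in\{0,M\}$. By (2.2), $Z_\mu\le k$ if and only if $Z_{\mu+1}\le k+s_{\mu+1}$. Iterating, $b_k=1$ if and only if $k+S_t$ reaches $M$ before $0$, which is the duality of [14]. Therefore
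$$b_k=\frac kM+\frac1M\sum_{t\ge1}s_{\mu+t}\,\mathbf 1\{\zeta_k\ge t\}.\tag{3.2}$$

### 3.2 The weights

From now on we use two scales,
$$K=\lfloor\exp(\ell^{-2}\log N)\rfloor,\qquad D=\lceil\log^{20}N\rceil .$$
Note that $K=N^{o(1)}$, while $K$ exceeds every fixed power of $D$. For $1\le k\le K^2$ define
$$a_k=\mathbf 1\{X^+=k-1,\ X^-\le M-3K^2\},\qquad \bar a_k=a_1+\dots+a_k .$$
The $a_k$ are independent of the $b_j$. By (3.1), if $k\le j\le2K^2$ then $a_kb_j=a_k\mathbf 1\{Y\le j\}$, so this product is observable. Set
$$p=\frac4{M^2}\sum_{j\text{ odd}}e^{-j^2\mu/\tau}.$$

**Lemma 3.** *For $M^2\le\mu\le\mu_\star$ and $k\le K^2$, we have $\mathbb Ea_k=(1+o(1))Mp$, and $|\hat{\bar a}_k(\rho)|\le CMp$ for every $\rho\neq\emptyset$.*

**Remark 3.** This explains the threshold. A fraction of about $kp$ of the synapses have $a_kb_k=1$, and by (3.2) on each of them the next sign has bias $1/k$. The squared signal-to-noise ratio at a neuron is thus of order $Np\sum_k1/k$. For fixed $A$ one has $Np\sim|\Lambda'(\mu/N)|$. Reconstruction is therefore governed by $|\Lambda'|\log N$, which falls to order one at $\mu_\star$.

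In the rest of this section $M^2\le\mu\le\mu_\star-D$.

### 3.3 The kernels

For integers $k_0\ge1$ and $2k_0\le k_1\le K^2$, consider the observable function and the number
$$w=\sum_{k_0<k\le k_1}\frac{a_k}k\,(2b_k-b_{2k}),\qquad\lambda=\frac1M\sum_{k_0<k\le k_1}\frac{\mathbb Ea_k}k\ \ge cp.\tag{3.3}$$

**Lemma 4.**

*(a) $|w|\le1/k_0$, $\mathbb Ew^2=2\lambda$ and $\mathbb P(w\ne0)\le Ck_1^2p$.*

*(b) $\hat w(\{\nu\})=0$ for $\nu\le\mu$, and $\hat w(\{\mu+t\})=\lambda$ for $1\le t\le k_0$. For all $t\ge1$, $|\hat w(\{\mu+t\})|\le\lambda\min\{1,Ck_1/\sqrt t\}$.*

*(c) $|\hat w(\rho)|\le C\lambda/k_0$ if $|\rho|\ne1$, and $|\widehat{w^2}(\rho)|\le C\lambda/k_0$ if $\rho\ne\emptyset$.*

We keep the names $w,\lambda$ for the choice $(k_0,k_1)=(K,K^2)$, and write $w',\lambda'$ for the choice $(D,2D)$. Let $\mathsf Th=w*h/\lambda$ and $\mathsf T'h=w'*h/\lambda'$. By Lemma 4 both operators have norm one and fix $\chi_1,\dots,\chi_D$, and
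$$\|\mathsf T(1-\mathsf P_{K^6})\|\le C/K,\qquad\|\mathsf T'(1-\mathsf P_{D^3})\|=o(1).\tag{3.4}$$

A linear combination $g$ of the $\chi_t$ satisfies $\mathbb Eg^4\le3\|g\|^4$. By duality, $\|\mathsf P_re\|\le3^{1/4}\|e\|_{L^{4/3}}$ for every $e$. Hence, if $h:\Omega\to\{-1,1\}$ differs from $\chi_t$, $t\le D$, on a set of measure at most $\delta$, then
$$\|\mathsf Th-\chi_t\|^2\le C(\delta^{3/2}+\delta/K^2).\tag{3.5}$$

These kernels treat the next $D$ patterns alike. To order the patterns we use, for $1\le t\le D$, the function $g_t=a_1(2b_1-b_2)$ *defined at the age $\mu+t-1$*. Let $\lambda_t=(1+o(1))p$ be the value of $\mathbb Ea_1/M$ at that age.

**Lemma 5.** *We have $\mathbb E|g_t|=2\lambda_t$ and $\hat g_t(\{\mu+t\})=\lambda_t$, while $0\le\hat g_t(\{\nu\})\le\frac34\lambda_t$ for every other $\nu$. Moreover, $g_t\ne0$ implies $\bar a_{2D}b_{2D}=1$ at the age $\mu$.*

### 3.4 The constraints

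Errors are detected by the fact that a synapse, run backwards with the true signs, cannot cross its bound. Let
$$D_0=\lfloor D/\log^3N\rfloor,\qquad R=\lceil\sqrt D\log N\rceil,\qquad\kappa=\log^{-10}N,\qquad G=\bar a_Rb_R .$$
The function $G$ is observable. By (3.2), $\mathbb Eb_R=R/M$ and $|\hat b_R(\rho)|\le1/M$ for $\rho\ne\emptyset$. Together with Lemma 3, this gives
$$\mathbb EG=(1+o(1))R^2p,\qquad|\hat G(\rho)|\le C\,\mathbb EG/R\quad(\rho\ne\emptyset).\tag{3.6}$$
For $D_0<T\le D$ and $\epsilon\in\{-1,1\}^T$, define the event
$$V_\epsilon=\Big\{G=1\ \text{ and }\ Y+\sum_{j\le t}\epsilon_js_{\mu+j}\le0\text{ for some }t\le T\Big\}.$$

**Lemma 6.** *If all $\epsilon_j=1$, then $\mathbb P(V_\epsilon)=0$. If $\epsilon_j=-1$ for some $j\le T-D_0$, then $\mathbb P(V_\epsilon)\ge\kappa\,\mathbb EG$.*

## 4 Analytical results

### 4.1 Beyond the horizon

We first show that for $M^2\le\mu\le M^3$,
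$$\mathbb P(X^++X^-<M-1)\le C\,\frac\mu{M^2}\,e^{-\mu/\tau}.\tag{4.1}$$
Let $W=M+\lceil M^3/\mu\rceil$. On the event in question, at least $W-M$ integers $k$ satisfy $0<k-X_j<W$ for all $j\le\mu$. The transition matrix of the walk killed at $0$ and $W$ has norm $\cos(\pi/W)$. The expected number of such $k$ is therefore at most $We^{-\pi^2\mu/2W^2}$. Since $\mu/W^2\ge\mu/M^2-4$, Markov's inequality gives (4.1).

*Proof of Theorem 1(ii).* Consider the conditional mutual information $I_\nu=I(\xi^\nu;J\mid\xi^1,\dots,\xi^{\nu-1})$. Let $J'$ be the matrix before the last presentation. Since $J$ is a function of $(J',\xi^1)$, stationarity gives
$$I_{\nu+1}\le I(\xi^{\nu+1};J'\mid\xi^2,\dots,\xi^\nu)=I_\nu .$$
A synapse with $X^++X^-\ge M-1$ is determined by the last $\mu$ patterns. By the chain rule and the subadditivity of entropy,
$$M^2I_{\mu+M^2}\le\sum_{\nu>\mu}I_\nu\le H(J\mid\xi^1,\dots,\xi^\mu)\le N^2\log M\cdot\mathbb P(X^++X^-<M-1).$$
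Take $\mu=\lceil\mu_\star+2\tau\log\ell\rceil$. Then $1\le\mu/M^2\le C\ell$ and $e^{-\mu/\tau}\le M^2/(\ell^2N\log N)$. By (4.1) and monotonicity, $I_\nu\le CN/\ell$ for all $\nu\ge\mu_\star+3\tau\log\ell$.

Let $m=\hat\xi\cdot\xi^\nu/N$. If $\hat\xi$ were independent of $\xi^\nu$, we would have $\mathbb Ee^{Nm^2/4}\le\sqrt2$. The variational formula for relative entropy thus gives $\frac N4\mathbb Em^2\le I_\nu+\log\sqrt2$. ∎

*Proof of Proposition 2.* Given the other patterns, $J^{\rm eff}$ consists of $\binom N2$ Gaussian channels. Each has capacity at most $\Lambda(\mu/N)^2/(2N\sigma_\eta^2)$. The mutual information is thus at most $N\Lambda(\mu/N)^2/(4\sigma_\eta^2)$, and we conclude as above. ∎

**Remark 4.** By (4.1), after $M^2\log N$ presentations all the couplings have forgotten their initial values with probability $1-o(1/N)$. The stationary regime is thus reached in polynomial time.

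### 4.2 Unlearning one pattern

Part (i) rests on the following statement.

**Proposition 7.** *Let $M^2\le\mu\le\mu_\star-8\tau\log\ell$. There is a polynomial time algorithm that, given $J$ and $\pm\xi^1,\dots,\pm\xi^\mu$, outputs $\pm\xi^{\mu+1}$ with probability $1-O(N^{-9})$.*

*Proof of Theorem 1(i).* The algorithm first draws $M^2$ new random patterns and trains $J$ on them. The resulting matrix is again stationary, its last $M^2$ patterns are known, and all other ages have increased by $M^2\le\tau\log\ell$. It then applies Proposition 7 repeatedly.

By a union bound, with probability at least $1-1/N$ every application succeeds when given the true recent patterns. On that event, by induction, every application does receive them. ∎

The rest of the section proves Proposition 7. The algorithm uses disjoint groups of neurons, fixed in advance. It needs $O(\ell^2)$ groups of size $n=\lfloor N/\ell^3\rfloor$ and $O(\ell^2\log^2N)$ groups of size $n'=\lfloor N/\log^3N\rfloor$, hence $o(N)$ neurons in all. Groups have size $n$ unless we say otherwise.

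In our range of ages, $4\ell^8/\log N\le Np\le\log N$. Since $\lambda\sim p\log K$, we obtain
$$n\lambda\ge\ell^3,\qquad np\ge1/\log N,\qquad \mathbb P(w\ne0)\le CK^4\log N/N.\tag{4.2}$$

Call a function $h$ on $\Omega$ *readable* if two conditions hold. It is determined by the histories of the groups used so far, and the algorithm can compute $h(\xi_j)$ for every neuron $j$ outside these groups. A *fresh* group is one not yet used. Its histories are independent of all readable functions.

Probabilities below are conditional on the groups used earlier. "With high probability" means with probability $1-O(N^{-20})$. We intersect a polylogarithmic number of such events. The goal is a readable function that equals $\pm\chi_1$ outside a set of measure $N^{-10}$.

We need two tools, which estimate convolutions from fresh groups. For a group $U$, let $c_U(x)$ be the indicator that at most $K^5$ of the numbers $w(x\circ\xi_i)$, $i\in U$, are nonzero. Set
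$$\mathsf T_Uh(x)=\frac{c_U(x)}{n\lambda}\sum_{i\in U}w(x\circ\xi_i)\,h(\xi_i).$$
This is linear in $h$, and $\sup|\mathsf T_Uh|\le K^5\sup|h|$. If $h$ is readable and $U$ is fresh, then $\mathsf T_Uh$ is readable.

**Lemma 8.** *Let $h:\Omega\to\mathbb R^d$ be fixed, with $|h|\le B$, and let $e=\mathsf T_Uh-\mathsf Th$. With probability at least $1-\exp(-N^{1/10})$,*
$$\|e\|\le2\ell^{-3/2}\|h\|+BN^{-1/7},\qquad\|\mathsf P_{K^6}e\|\le BN^{-1/7},$$
*and, if $d=B=1$, also $\mathbb P_x(|e(x)|\ge1/2)\le\exp(-c\ell^3)$.*

**Lemma 9.** *Let $f:\Omega\to\mathbb R^d$ be fixed, with $d\le N$, $\mathbb Eff^\top\preceq2I$ and $|f|\le B$, where $1\le B^2\le n/\log^2N$. Let $|g|\le1$ and $\mathbb P(g\ne0)\le D^3/n$. For disjoint groups $U,V$, with high probability,*
$$\Big\|\frac1n\sum_{i\in U,\,j\in V}g(\xi_i\circ\xi_j)f(\xi_i)f(\xi_j)^\top-n\,\mathbb E\big[g(x\circ y)f(x)f(y)^\top\big]\Big\|\le CD^3B\sqrt{\frac{\log N}n}.$$

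For a vector valued function $f$ we write $f_\theta=\theta\cdot f$.

### 4.3 A low dimensional space containing the next patterns

**Amplifying the signal.** With fresh groups $U_0,U_1,\dots$ define readable functions with values in $\mathbb R^{U_0}$ by
$$F_0(x)=\frac{c_{U_0}(x)}{\sqrt n\,\lambda}\big(w(x\circ\xi_i)\big)_{i\in U_0},\qquad F_j=\mathsf T_{U_j}F_{j-1}.$$
Let $F=F_{j_\star}$, where $j_\star=\lceil130\ell\rceil$. Since $K^{5(j_\star+1)}=N^{o(1)}$, all the $F_j$ are bounded by $N^{1/2+o(1)}$.

We have $\|F_0\|^2\le2/\lambda\le2N$. Without the factor $c_{U_0}$, each Fourier coefficient of $F_0$ would have Euclidean norm at most one. By (4.2) and Chernoff's bound, $\mathbb P(c_{U_0}(x)=0)\le e^{-K}$ for each $x$. Markov's inequality then gives $\|\mathsf P_{K^6}F_0\|\le2K^3$ with high probability.

Lemma 8 and (3.4) now give, by induction on $j\le j_\star$,
$$\|\mathsf P_{K^6}F_j\|\le2K^3+jN^{5/14+o(1)}\le N^{2/5},\qquad\|F_j\|\le\tfrac12\|F_{j-1}\|+2N^{2/5}.$$
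Hence $\|F\|^2\le N\log^{-130}N$.

The patterns survive this contraction. For $t\le D$ consider the unit vector $\theta_t=n^{-1/2}(\chi_t(\xi_i))_{i\in U_0}$, which is used only in the analysis. Then
$$\theta_t\cdot F=\mathsf T_{U_{j_\star}}\cdots\mathsf T_{U_0}\chi_t .$$
Let $\varepsilon_j=\|\theta_t\cdot F_j-\chi_t\|$ and $\varepsilon_{-1}=0$. Since $\mathsf T$ is a contraction fixing $\chi_t$, Lemma 8 gives
$$\varepsilon_j\le\varepsilon_{j-1}+2\ell^{-3/2}(1+\varepsilon_{j-1})+N^{-1/7+o(1)}.$$
Thus $\|F_{\theta_t}-\chi_t\|=o(1)$. Finally, set $F$ to zero wherever $|F|^2>N\log^{-129}N$. This affects a set of measure at most $1/\log N$, so the approximation is preserved.

**Whitening.** Let $\Sigma=\mathbb EFF^\top+I/\log N$. Let $\hat\Sigma$ be the same matrix with the expectation replaced by the average over a fresh group. The matrix Bernstein bound (A.3), applied to $\Sigma^{-1/2}F$, gives $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|=o(1)$ with high probability.

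Put $f=\hat\Sigma^{-1/2}F$, so that $|f|^2\le N\log^{-128}N$. The vector $\hat\Sigma^{1/2}\theta_t$ has length $1+o(1)$. We normalize it and call it $\theta_t$ again. Then
$$\mathbb Eff^\top\preceq(1+o(1))I,\qquad\|f_{\theta_t}-\chi_t\|=o(1)\quad(t\le D).\tag{4.3}$$

**Reducing the dimension.** Apply Lemma 9 to $f$ and $w'$ with two fresh groups. Its error is $o(1/\log N)=o(n\lambda')$. Dividing by $n\lambda'$ and symmetrizing, we obtain a known matrix $\mathsf B$ with
$$\theta^\top\mathsf B\theta=\langle f_\theta,\mathsf T'f_\theta\rangle+o(1)$$
uniformly over unit vectors $\theta$.

Let $\eta>0$ be a small absolute constant, fixed in Section 4.4. Let $E$ be the span of the eigenvectors of $\mathsf B$ with eigenvalue at least $1-\eta$. By (4.3), $\|\mathsf B\|\le1+o(1)$ and $\theta_t^\top\mathsf B\theta_t\ge1-o(1)$. So each $\theta_t$ is within $o(1)$ of $E$.

Conversely, by (3.4), every unit vector $\theta\in E$ satisfies $\|\mathsf P_{D^3}f_\theta\|^2\ge1-\eta-o(1)$. It follows that $\dim E\le D^3$ and that $\|(1-\mathsf P_{D^3})f_\theta\|^2\le\eta+o(1)$.

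Let $\varphi$ be the projection of $f$ on $E$, set to zero wherever its norm exceeds $D^2$. That set has measure at most $2/D$. On it $\mathsf P_{D^3}f_\theta$ has $L^2$ norm $o(1)$, by the fourth moment bound. We have thus built a readable function $\varphi:\Omega\to E$ with $|\varphi|\le D^2$ such that, for all unit vectors $\theta\in E$ and suitable unit vectors $\theta_1,\dots,\theta_D\in E$,
$$\|\varphi_\theta\|\le1+o(1),\qquad\|(1-\mathsf P_{D^3})\varphi_\theta\|^2\le\eta+o(1),\qquad\|\varphi_{\theta_t}-\chi_t\|=o(1).\tag{4.4}$$

### 4.4 Finding the patterns in order

Consider on $E$ the quadratic form $Q_t(\theta)=\langle\varphi_\theta,g_t*\varphi_\theta\rangle/\lambda_t$. The operator $h\mapsto g_t*h/\lambda_t$ has norm at most $2$. By Lemma 5 and (4.4), $Q_t(\theta_t)=1+o(1)$, while for every unit $\theta$
$$Q_t(\theta)\le\tfrac34+\tfrac14\langle\varphi_\theta,\chi_t\rangle^2+2\eta+o(1).$$
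If $\theta$ maximizes $Q_t$ up to $o(1)$, then $\langle\varphi_\theta,\chi_t\rangle^2\ge1-8\eta-o(1)$. So $\|\varphi_\theta\mp\chi_t\|^2\le16\eta+o(1)$ for one choice of sign, and
$$\mathbb P(\operatorname{sgn}\varphi_\theta\ne\pm\chi_t)\le17\eta,\tag{4.5}$$
with the convention $\operatorname{sgn}0=1$. The same holds after rounding the coordinates of $\theta$ to multiples of $1/N$. The rounded vectors range over a grid of at most $(5N)^{D^3}$ points.

**Cleaning.** Suppose that a sign function $h$ differs from $\pm\chi_t$ on a set of measure $\delta\le17\eta$, and that $U$ is fresh. By (3.5), Chebyshev's inequality and Lemma 8, the error of $\operatorname{sgn}\mathsf T_Uh$ is at most
$$C(\delta^{3/2}+\delta/K^2)+e^{-c\ell^3}\le\delta/2+e^{-c\ell^3}.$$
We fix $\eta$ small enough for the last inequality to hold.

For each grid point $\theta$, let $h^\theta$ be the result of $\lceil\ell^2\rceil$ such steps applied to $\operatorname{sgn}\varphi_\theta$. The same fresh groups are used for all $\theta$. The failure probability in Lemma 8 allows a union bound over the grid. So with high probability, for all grid points and all $t\le D$, (4.5) implies
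$$\mathbb P(h^\theta\ne\pm\chi_t)\le D^{-10}.\tag{4.6}$$
The algorithm will evaluate only $D$ of these functions.

**Selecting.** Take two fresh groups $U,V$. With high probability the following three statements hold.

1. For each $t\le D$, the empirical matrix of Lemma 9 for $\varphi$ and $g_t$, divided by $n\lambda_t$, represents $Q_t$ up to $o(1)$ in operator norm.
2. Whenever (4.6) holds, $h^\theta$ differs from $\pm\chi_t$ on at most $4nD^{-10}$ neurons of $U\cup V$.
3. Each neuron of $U\cup V$ has at most $2D^3$ partners in the other group with $\bar a_{2D}b_{2D}=1$.

The last two follow from Chernoff's bound and a union bound.

We construct $h_1,\dots,h_D$ in turn, each of the form $h^\theta$ and satisfying (4.6). Suppose that $h_1,\dots,h_{t-1}$ are known. For a pair $(i,j)\in U\times V$ with $\bar a_{2D}b_{2D}=1$, we evaluate the observable formula for $g_t$ with $h_u(\xi_i)h_u(\xi_j)$ in place of $s_{\mu+u}$, for $u<t$. For all other pairs we use the value zero.

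The values obtained lie in $\{0,\pm1\}$. By Lemma 5 they equal the true ones unless some $h_u$ errs at $i$ or at $j$. By statements 2 and 3, at most $8nD^{-6}$ pairs are affected. Since $|\varphi|\le D^2$, the empirical matrix changes by at most $16D^{-2}=o(n\lambda_t)$.

A top eigenvector of its symmetric part therefore maximizes $Q_t$ up to $o(1)$. We round this vector to a grid point $\theta$ and set $h_t=h^\theta$. Then (4.5) holds, and hence so does (4.6).

From now on we absorb the signs in (4.6) into the $\chi_t$. This preserves the identities $\mathsf T\chi_t=\chi_t$ and $\chi_t(x)\chi_t(y)=(x\circ y)_{\mu+t}$.

### 4.5 Removing all errors

Suppose that $h_1,\dots,h_T$ are readable sign functions, with $D/2\le T\le D$. Suppose also that the set
$$\mathcal B=\{x:h_t(x)\ne\chi_t(x)\text{ for some }t\le T\}$$
has measure at most $\delta\le D^{-5}$. Section 4.4 provides this with $T=D$. We reduce $\delta$ by two operations.

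**Listing.** Take a fresh group $U$ and put $m=\lceil\log N/\log D\rceil$. Let $\mathcal L(x)\subset\{-1,1\}^T$ be the Hamming ball of radius $m$ around the sequence
$$\Big(\operatorname{sgn}\sum_{i\in U}w(x\circ\xi_i)h_t(\xi_i)\Big)_{t\le T}.$$
It has at most $(D+1)^m\le N^2$ elements. Let $\beta$ be the measure of the set of $x$ whose list misses the true sequence $(\chi_t(x))_{t\le T}$. We claim that, with high probability,
$$\beta\le\tfrac14(\delta^{5/4}+\delta/K)+N^{-20}.\tag{4.7}$$

Call $x$ *regular* if $|\mathsf Th_t(x)-\chi_t(x)|\le1/2$ for all $t\le T$ and $(w^2*\mathbf 1_{\mathcal B})(x)\le\lambda/m$. By Lemma 4, the function $w^2*\mathbf 1_{\mathcal B}$ has mean at most $2\lambda\delta$ and variance at most $C\lambda^2\delta/K^2$. With (3.5) and Chebyshev's inequality, the irregular $x$ have measure at most
$$CD(\delta^{3/2}+\delta/K^2)\le\tfrac14(\delta^{5/4}+\delta/K).$$

Fix a regular $x$. If its list misses the true sequence, there is a set $\mathcal Q$ of $m$ indices such that
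$$\sum_{i\in U}w(x\circ\xi_i)\sum_{t\in\mathcal Q}\chi_t(x)h_t(\xi_i)\le0 .$$
For fixed $\mathcal Q$, the $n$ summands are independent, bounded by $m/K\le1$, and have mean at least $\lambda m/2$. By Lemma 4(a) and (c), their second moment is at most
$$\mathbb E\Big[w^2\Big(\sum_{t\in\mathcal Q}s_{\mu+t}\Big)^2\Big]+m^2(w^2*\mathbf 1_{\mathcal B})(x)\le4\lambda m .$$
Bernstein's inequality and (4.2) bound the probability of a miss by $D^me^{-c\ell^3m}\le N^{-40}$. Integrating over $x$ and applying Markov's inequality proves (4.7).

**Checking.** Take a fresh group $U$ of size $n'$. For each $\sigma\in\mathcal L(x)$, count the neurons $i\in U$ for which $G(x\circ\xi_i)=1$ and
$$Y(x\circ\xi_i)+\sum_{j\le t}\sigma_jh_j(\xi_i)\le0\quad\text{for some }t\le T.$$
Choose a $\sigma$ with the smallest count, and take its first $T-D_0$ entries as the new values $h_1(x),\dots,h_{T-D_0}(x)$. We claim that, with high probability, the new error set has measure at most
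$$\beta+\delta/2+N^{-20}.\tag{4.8}$$

By (3.6) and Chebyshev's inequality, the set where $G*\mathbf 1_{\mathcal B}>\kappa\mathbb EG/10$ has measure at most $C\delta/(\kappa R)^2\le\delta/2$. Fix an $x$ outside this set whose list contains the true sequence. Write $\gamma=n'\kappa\mathbb EG$, so that $\gamma\ge\log^8N$.

For $\xi_i\notin\mathcal B$, the neuron $i$ is counted exactly when $x\circ\xi_i\in V_\epsilon$, where $\epsilon_j=\sigma_j\chi_j(x)$. By Lemma 6 and Chernoff's bound, the following hold except with probability $2N^2e^{-c\gamma}\le N^{-40}$.

- At most $\gamma/5$ neurons of $U$ have $\xi_i\in\mathcal B$ and $G(x\circ\xi_i)=1$.
- For each $\sigma\in\mathcal L(x)$ with an error among its first $T-D_0$ entries, at least $\gamma/2$ neurons have $x\circ\xi_i\in V_\epsilon$.

The true sequence then has count at most $\gamma/5$, and each such $\sigma$ has count at least $3\gamma/10$. So the new values at $x$ are correct. Integrating over $x$ and applying Markov's inequality proves (4.8).

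**Iteration.** A round consists of one listing followed by $\lceil\log^2N\rceil$ checkings. All checkings in a round use the same lists, with their sequences truncated to the current length. By (4.7) and (4.8), the error stays below $D^{-5}$ throughout the round, and at its end it is at most
$$\max\{\delta^{5/4},\delta/K\}+5N^{-20}.$$
Since $\log K\sim\ell^{-2}\log N$, after $O(\ell^2)$ rounds the error is at most $N^{-10}$. The length has decreased by only $O(\ell^2D_0\log^2N)=o(D)$, so $T\ge D/2$ throughout.

With probability $1-O(N^{-9})$, the final function $h_1$ therefore gives $\xi_j^{\mu+1}$, up to one common sign, at every unused neuron $j$. We run the whole procedure a second time with groups disjoint from those of the first run. Every neuron is unused in at least one run. A neuron unused in both fixes the relative sign of the two outputs.

The procedure consists of a polylogarithmic number of matrix products, diagonalizations and searches through lists of size at most $N^2$ per neuron. Inverse polynomial numerical accuracy suffices at each step, so it runs in polynomial time. This proves Proposition 7. ∎

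## 5 Conclusions

For an observer who knows the couplings exactly, the Hopfield-Parisi network at fixed bound keeps its random patterns intact up to the age $(8A^2/\pi^2+o(1))N\log\log N$, and then loses them abruptly. At leading order there is no gap between what is stored and what can be read efficiently. The clipping that eventually erases a pattern also provides the exact constraints by which the decoder corrects itself, and these constraints are absent from the Gaussian effective model.

Three questions remain open. The first is whether a bound with $M^2$ of order $N\log N$ allows a constant fraction of the counting bound to be reached. The second is how much measurement noise on the couplings is compatible with a superextensive horizon. The third is whether a dreaming dynamics such as that of [7] can make part of this hidden memory retrievable by the network itself.

## Appendix A Detailed computations

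We use two elementary facts. If $\nu\in\rho$ and $s^{(\nu)}$ is $s$ with the sign $s_\nu$ flipped, then
$$|\hat g(\rho)|\le\mathbb E|g(s)-g(s^{(\nu)})|.\tag{A.1}$$
By the reflection principle, for $T\ge1$ and $y\ge1$,
$$c\min\{1,y/\sqrt T\}\le\mathbb P\Big(\max_{t\le T}S_t<y\Big)\le Cy/\sqrt T.\tag{A.2}$$

### A.1 Proof of Lemma 3

Let $1\le k\le2K^2$ and $|k'-M|\le4K^2$, and put $W=k+k'$. Diagonalizing the walk killed at $0$ and $W$ gives
$$\mathbb P(X^+<k,\,X^-<k')=\frac2W\sum_{j<W,\ j\text{ odd}}\cot\frac{j\pi}{2W}\,\sin\frac{j\pi k}W\,\cos^\mu\frac{j\pi}W .$$
Since $\mu\ge M^2$, the terms with $\min\{j,W-j\}>\log N$ contribute $O(e^{-c\log^2N})$. Those with $W-j\le\log N$ contribute $O(M^{-2}\log^2N)$, because the cotangent is $O(M^{-1}\log N)$ there.

For $j\le\log N$, we use $W=M+O(K^2)$ and $\mu\le C\ell M^2$. The term then equals $(4k/M)e^{-j^2\mu/\tau}$, up to a relative error $N^{-1/2+o(1)}$. Thus
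$$\mathbb P(X^+<k,\,X^-<k')=kMp+O(N^{-1+o(1)}).$$
In our range $Mp=N^{-1/2+o(1)}$. Taking differences in $k$, with $k'=M-3K^2+1$, gives $\mathbb Ea_k$.

Flipping one sign moves each of $X^\pm$ by at most $2$. It can therefore change $\bar a_k$ only on the event
$$\{X^+<k+2,\ X^-<k'+2\}\setminus\{X^+<k-2,\ X^-<k'-2\}.$$
This event has probability at most $5Mp$, and (A.1) concludes. ∎

### A.2 Proof of Lemmas 4 and 5

The $a_k$ have disjoint supports, and $(2b_k-b_{2k})^2=b_{2k}$. Hence $w^2=\sum_ka_kb_{2k}/k^2$, which gives Lemma 4(a).

Split $\rho$ into $\rho_1=\rho\cap[1,\mu]$ and $\rho_2=\rho\setminus\rho_1$. The coefficient of $a_kb_j$ is $\hat a_k(\rho_1)\hat b_j(\rho_2)$. If $\rho_2=\emptyset$, then $\hat w(\rho)=0$, because $2b_k-b_{2k}$ is centered. Otherwise let $\mu+t=\max\rho_2$. By (3.2),
$$\hat w(\rho)=\frac1M\sum_{k_0<k\le k_1}\hat a_k(\rho_1)\,\frac{2q_k-q_{2k}}k,\qquad q_k=\mathbb E\big[\chi_{\rho_2\setminus\{\mu+t\}}\mathbf 1\{\zeta_k\ge t\}\big].$$
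The set $\{k:\zeta_k\ge t\}$ is the interval $-\min_{u<t}S_u<k<M-\max_{u<t}S_u$. Its endpoints move by at most $2$ when a sign is flipped. We distinguish three cases.

*Case $\rho=\{\mu+t\}$.* Here $q_k=\mathbb P(\zeta_k\ge t)$. For $t\le k_0$ we have $q_k=q_{2k}=1$, and in general $q_k\le Ck/\sqrt t$ by (A.2). Since $M-2k\ge k$, symmetry gives
$$1-q_{2k}\le2\,\mathbb P\Big(\min_{u<t}S_u\le-k\Big)\le2(1-q_k).$$
Hence $|2q_k-q_{2k}|\le1$, and (b) follows.

*Case $|\rho_2|\ge2$.* By (A.1), $\sum_k|q_k|\le4$. Since $|\hat a_k|\le2Mp$, we get $|\hat w(\rho)|\le Cp/k_0$.

*Case $|\rho_2|=1$ and $\rho_1\ne\emptyset$.* The sequence $(q_k)$ is an average of indicators of intervals, so its total variation is at most $2$. The sequence $(2q_k-q_{2k})/k$, extended by zero outside $(k_0,k_1]$, then has total variation at most $C/k_0$. Summation by parts and Lemma 3 give $|\hat w(\rho)|\le Cp/k_0$.

It remains to treat $w^2$. If $\rho_2\ne\emptyset$, then $|\hat b_{2k}(\rho_2)|\le1/M$, and the coefficient is at most $2p\sum_{k>k_0}k^{-2}$. If $\rho_2=\emptyset$ and $\rho_1\ne\emptyset$, it equals $(2/M)\sum_k\hat a_k(\rho_1)/k$, which is $O(p/k_0)$ by summation by parts. Since $\lambda\ge cp$, this proves (c).

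For Lemma 5 we work at the age $\nu=\mu+t-1$. Since $|g_t|=a_1b_2$, we have $\mathbb E|g_t|=2\lambda_t$. As above, the coefficients of the singletons up to $\nu$ vanish. For $j\ge1$, conditioning on the first step gives $\mathbb P(\zeta_2\ge j)=2\mathbb P(\zeta_1\ge j+1)$, so
$$\hat g_t(\{\nu+j\})=\lambda_t\big(2\mathbb P(\zeta_1\ge j)-\mathbb P(\zeta_2\ge j)\big)=2\lambda_t\,\mathbb P(\zeta_1=j).$$
The last probability is $1/2$, $0$ and $1/8$ for $j=1,2,3$, and hence at most $3/8$ for every later $j$.

Finally, suppose that $g_t\ne0$. The walk of known signs at the age $\nu$ then never exceeds zero. After $t-1$ steps it is at $S_{t-1}\in[-D,0]$, and from there its increments are those of the walk at the age $\mu$. So the latter has $X^+\le D$, and its $X^-$ is no larger than that at the age $\nu$. Also $Z_\mu\le Z_\nu+t-1\le2D$. Thus $\bar a_{2D}b_{2D}=1$. ∎

### A.3 Proof of Lemma 6

Let $S'_t=\sum_{j\le t}\epsilon_js_{\mu+j}$. Put $H=-\min_{0\le t\le T}S_t$ and $H'=-\min_{0\le t\le T}S'_t$.

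If $H\ge1$, the walk $H+S_t$ reaches $0$ before $M$, so $b_H=0$. Hence $Z_\mu>H$ almost surely. On $\{G=1\}$ we have $Y=\max\{X^++1,Z_\mu\}>H$. This proves the first claim.

For the second, let $j\le T-D_0$ be the first index with $\epsilon_j=-1$. Let $y=c_0\sqrt{D_0}$, with $c_0$ a small constant. Consider the event on which
$$S_{j-1}-\min_{t<j}S_t\le y,\qquad\min_{j\le t\le T}(S_t-S_j)\le-y-1,\qquad\min_{j\le t\le T}(S'_t-S'_j)\le-y-1 .$$
By (A.2), the first condition has probability at least $c\sqrt{D_0/D}$. The other two are independent of it, and each fails with probability at most $1/4$. None of the three involves $s_{\mu+j}$.

On this event both walks attain their minimum at a time $t\ge j$. So $H'-H$ equals $2s_{\mu+j}$ plus a quantity that does not depend on $s_{\mu+j}$. It is thus nonzero with conditional probability at least $1/2$. Multiplying the signs by $\epsilon$ exchanges $H$ and $H'$, and therefore
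$$\mathbb P(H'>H)\ge q:=c\sqrt{D_0/D}.$$

Both $H$ and $H+S_T$ are distributed as $\max_{t\le T}S_t$, and $\mathbb P(H\ge R)\le2e^{-(\log N)^2/2}$. By (A.2), with probability at least $q/2$ we then have
$$H'>H,\qquad H<R,\qquad\min\{H,H+S_T\}\ge cq\sqrt T .$$
Condition on signs $s_{\mu+1},\dots,s_{\mu+T}$ with these properties. If $\bar a_{H+1}b_{H+1}=1$, then $G=1$ and $Y\le H+1\le H'$, so $V_\epsilon$ occurs. By Lemma 3 and (3.2), this has conditional probability at least $\frac p2(H+1)(H+1+S_T)$. Hence
$$\mathbb P(V_\epsilon)\ge cq^3D_0\,p\ge cDp\log^{-15/2}N\ge\kappa\,\mathbb EG .\qquad∎$$

### A.4 Proof of Lemmas 8 and 9

We recall McDiarmid's inequality [19]. If a function of $n$ independent variables changes by at most $\gamma$ when one variable is changed, then it exceeds its mean by $u$ with probability at most $\exp(-2u^2/(n\gamma^2))$.

In Lemma 8 we have $|e|\le2K^5B$. Replacing $\xi_i$ by $\xi_i'$ changes $e(x)$ only where $w(x\circ\xi_i)\ne0$ or $w(x\circ\xi_i')\ne0$. By (4.2), this set has measure at most $N^{-1+o(1)}$. So each of the quantities
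$$\|e\|^2/B^2,\qquad|\hat e(\rho)|/B,\qquad\mathbb P_x(|e(x)|\ge1/2)$$
exceeds its mean by at most $N^{-1/3}$, except with probability $\exp(-N^{1/3-o(1)})$.

In computing the means we may drop the factor $c_U$, at a cost of at most $N^Ce^{-K}$. Then $e(x)$ is a centered average of independent terms, and
$$\mathbb E\|e\|^2\le\frac{\mathbb Ew^2\,\|h\|^2}{n\lambda^2}=\frac{2\|h\|^2}{n\lambda},\qquad
\hat e(\rho)=\frac{\hat w(\rho)}\lambda\Big(\frac1n\sum_{i\in U}\chi_\rho(\xi_i)h(\xi_i)-\hat h(\rho)\Big).$$
The second formula gives $\mathbb E|\hat e(\rho)|\le B/\sqrt n$. If $d=B=1$, Bernstein's inequality gives $\mathbb P(|e(x)|\ge1/2)\le2e^{-cn\lambda}$ for each $x$. Lemma 8 follows from (4.2) and a union bound over the $K^6$ coefficients involved.

For Lemma 9 we use the matrix Bernstein inequality [20, Theorem 1.6]. It concerns independent centered $d\times d$ matrices $\mathsf X_i$ with $\|\mathsf X_i\|\le b$, for which both $\|\sum\mathbb E\mathsf X_i\mathsf X_i^\top\|$ and $\|\sum\mathbb E\mathsf X_i^\top\mathsf X_i\|$ are at most $v$. It states that
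$$\mathbb P\Big(\Big\|\sum\mathsf X_i\Big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).$$
In particular, let $(y_i,z_i)$ be i.i.d. pairs of vectors in dimension at most $N$, with norms at most $B$ and second moment matrices at most $CI$. If $B^2\log N\le n$, then with high probability
$$\Big\|\frac1n\sum_{i\le n}y_iz_i^\top-\mathbb Ey_1z_1^\top\Big\|\le CB\sqrt{\frac{\log N}n}.\tag{A.3}$$

Let $\psi(x)=\sum_{j\in V}g(x\circ\xi_j)f(\xi_j)$. Let $\tilde\psi(x)$ equal $\psi(x)$ if at most $2D^3$ of the numbers $g(x\circ\xi_j)$ are nonzero, and zero otherwise. With high probability $V$ satisfies
$$\mathbb P_x(\psi\ne\tilde\psi)\le N^{-30},\qquad\sum_{j\in V}f(\xi_j)f(\xi_j)^\top\preceq3nI.$$
The first bound follows from the Chernoff and Markov inequalities, and the second from (A.3). Fix such a $V$. Then $|\tilde\psi|\le2D^3B$, and for every unit vector $\theta$ the Cauchy-Schwarz inequality gives
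$$\mathbb E_x\tilde\psi_\theta^2\le2D^3\,\mathbb P(g\ne0)\sum_{j\in V}f_\theta(\xi_j)^2\le6D^6 .$$
We apply (A.3) on $U$ to the pair $(f,\tilde\psi/2D^3)$. The truncation is negligible, so the empirical matrix $\frac1n\sum_{i\in U}f(\xi_i)\psi(\xi_i)^\top$ is within the claimed error of
$$\mathbb E_x[f\psi^\top]=\frac1n\sum_{j\in V}(n\,g*f)(\xi_j)\,f(\xi_j)^\top .$$
The function $n\,g*f$ is bounded by $D^3B$, and its second moment matrix is at most $2D^6I$. A last application of (A.3), on $V$, completes the proof. ∎
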